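# TILT: Rotation Laws for Quantized RIS Beamforming beside a Quiet Zone

Claude

*Autonomous unpublished manuscript*

## Abstract

A reconfigurable intelligent surface (RIS) with $b$-bit phases must often serve a robot while limiting the power sent toward a neighbor whose direction is known only roughly. We ask what mechanical rotation contributes to this task. We study an $N\times N$ half-wavelength panel with ideal quantized phases and single-path far-field links, under an interference threshold on an angular *quiet zone*. For almost every target and zone direction, every sufficiently small zone, and a sufficiently large fixed threshold, the best codeword delivers power $\Theta(1)$ with no rotation, $\Theta(N^2)$ with one rotation axis, and $\Theta(N^4)$ with two. This holds for every fixed $b$, although continuous phases reach $N^4$ without rotating. With several targets, each axis supplies exactly one factor of $N$ in amplitude, and any target can receive up to two such factors. We also find how far the panel must turn. For random target and zone directions with bounded density and a small zone of radius $\delta$, the necessary and sufficient range is of order $\delta^3/2^b$, in probability. The results are asymptotic in $N$, and their upper bounds cover all codewords.

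**CCS Concepts:** • Mathematics of computing → Information theory; • Networks → Wireless access networks.

**Keywords:** reconfigurable intelligent surfaces, phase quantization, mechanical rotation, interference constraints, scaling laws

## 1 Introduction

REMARKABLE [1] connects factory robots through a system with three ingredients: a 2-bit RIS, a mount that rolls and pitches it, and a cap on the interference received by neighboring robots. The mount is there to widen coverage, and it improves the gain by 13% in the reported example. We show that, in an idealized model, these three ingredients interact much more strongly. Once a whole region must be kept quiet, rotation determines how the received power scales with the size of the panel.

### 1.1 Quiet-Zone Challenges

• **Problem 1** ***(protecting a region)***: A neighbor may move or be poorly localized, so the cap should hold over a set of directions. Rounding a beam to $b$ bits creates spurious lobes. Can a better codeword keep them out of that set?

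• **Problem 2** ***(number of axes)***: The design in [1] provides roll and pitch, tests only roll, and omits yaw. What is each axis worth?

• **Problem 3** ***(range of motion)***: Turning the panel takes time. How large an angle is needed, and how does it trade against phase resolution?

### 1.2 Proposed Approach

A target direction appears to the panel as a spatial frequency $\xi\in\mathbb R^2/\mathbb Z^2$. We count the independent integer vectors $v$ for which $v\cdot\xi$ is an integer. Each such *relation* lets the panel repeat a pattern along $v$, which multiplies the target amplitude by $N$ at bounded cost in the zone. We prove that no codeword does better. A generic target has no relation, and each rotation axis can create one. We call the resulting choice of orientation and codeword TILT.

### 1.3 Summary of Contributions

All results concern the ideal model of Sec. 4.

(1) **Axis law** (Theorem 1). For almost every set of target directions, a mount with $A$ axes distributes at most $A$ factors of $N$ in amplitude among the targets, at most two to each. Every such distribution is attainable for almost every zone direction and every sufficiently small zone.

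(2) **Optimal power** (Corollary 1). Under the same assumptions, for one target, large $N$ and a threshold $\rho$ above a constant, the optimal power is $\Theta(\min\{N^4,N^{2a}\rho^2\})$, where $a=\min\{A,2\}$. If the threshold holds only in expectation, as in [1], it is $\Theta(\min\{N^4,N^{2+a}\rho\})$.

(3) **Cube law** (Theorem 2). For one target, random directions with bounded density and a small zone, a range far below $\delta^3/2^b$ gives no factor of $N$, even with three axes. A large multiple of this range gives one factor with roll and two with roll and pitch. Both statements hold with probability close to one, with constants independent of $b$.

## 2 Related Work

• **Quantized RIS:** Without an interference cap, quantization costs only a constant factor, and the $N^4$ power law survives [2, 3]. Quantization lobes have been measured [4] and expanded into harmonics [5]. Discrete-phase nulling at finitely many directions is treated in [6]. Spatial sigma-delta modulation pushes quantization noise out of a sector [7, 8]. Rotation has been used to improve link gain [1, 9]. We know of no earlier converse for all quantized codewords beside a quiet zone, and no result in which rotation changes the exponent of $N$.

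• **Restricted Coefficients:** Borwein and Erdélyi [10] bound from below, independently of the degree, the maximum on an arc of a polynomial with restricted coefficients. Our lower bounds on leakage grow with the amplitude delivered elsewhere. Szegő and Helson showed that a finitely valued sequence with a spectral gap is periodic; we use the effective version of Borichev, Sodin and Weiss [11]. We also use the annihilator theorem and the prime-dilation argument of Kari and Szabados [12]. The idea of finding an integer polynomial so small that integrality forces it to act as zero is classical, going back to Hilbert, Fekete and Pólya.

## 3 Motivation for Designing TILT

• **Setup:** Round the ideal beam for frequency $\xi$ to the nearest of $M=2^b$ phases. The rounding function has harmonics of orders $k\equiv1\pmod M$, so lobes appear at the frequencies $k\xi$.

• **Observation:** If $\xi$ has no relation, these frequencies are dense and enter every zone. With one relation they lie on finitely many circles, and with two they form a finite set. A small rotation could therefore clear a zone. This observation concerns one codeword out of $M^{N^2}$, and noise shaping can suppress individual lobes. The main task is to show that the same three cases govern all codewords.

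## 4 TILT Model

### 4.1 System Model

Write $e(t)=e^{2\pi it}$ and $\mathbb T=\mathbb R/\mathbb Z$, and let $\|t\|$ be the distance from $t$ to $\mathbb Z$. Let $M=2^b$ with $b\ge1$, and let $\Omega$ be the set of $M$-th roots of unity. A *codeword* is a map $x:\{0,\dots,N-1\}^2\to\Omega$. Its pattern is

$$F(\eta)=\sum_n x_n\,e(n\cdot\eta),\qquad \eta\in\mathbb T^2. \tag{1}$$

Roll, pitch and yaw $g=(\alpha,\beta,\gamma)$ give the rotation $O_g=R_x(\alpha)R_y(\beta)R_z(\gamma)$. A *mount with $A$ axes and range $\theta$* lets a prescribed set of $A$ of these angles vary in $[-\theta,\theta]$ and holds the others at zero.

Let the unit vector $\mathbf r_0$ point to the access point. At half-wavelength spacing, direction $\mathbf r$ receives power $|F(\xi_g(\mathbf r))|^2$, where

$$\xi_g(\mathbf r)=\tfrac12\,\Pi\,O_g^{\mathsf T}(\mathbf r_0+\mathbf r) \tag{2}$$

and $\Pi$ keeps the first two coordinates. This is the far-field model of [1, Eq. (1)] without the common element gain.

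There are $J$ targets $\mathbf r_1,\dots,\mathbf r_J$, and we write $\xi_j=\xi_g(\mathbf r_j)$. The quiet zone $Z$ is the closed spherical cap of radius $\delta>0$ about a direction $\mathbf r_Z$. We assume that $\mathbf r_0,\dots,\mathbf r_J,\mathbf r_Z$ have third coordinate at least $c_0>0$, and that $\theta,\delta\le c_0/10$. On the directions concerned, $\mathbf r\mapsto\xi_g(\mathbf r)$ is then a smooth embedding in $\mathbb T^2$, with Jacobian bounded above and below.

### 4.2 Problem Formulation

Let $I_{\rm avg}\le I_{\max}$ be the average and the maximum received power over $Z$. We seek large $|F(\xi_j)|$ subject to interference at most $\rho$. We prove upper bounds using $I_{\rm avg}$ and constructions using $I_{\max}$, so both apply to either measure.

An *allocation* is a tuple $(a_j)\in\{0,1,2\}^J$ with $\sum_j a_j\le A$. An orientation *realizes* it if there are $c,\rho_0,N_0>0$ such that, for all $N\ge N_0$ and $\rho\ge\rho_0$, some codeword satisfies

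$$I_{\max}\le\rho,\qquad |F(\xi_j)|\ge c\min\{N^2,N^{a_j}\rho\}\quad\text{for all }j. \tag{3}$$

The *rank* of $\xi\in\mathbb T^2$ is the rank of the lattice $\{v\in\mathbb Z^2:v\cdot\xi\in\mathbb Z\}$. We write $D_m(t)=\sum_{k=0}^{m-1}e(kt)$, so that $|D_m(t)|\le1/(2\|t\|)$. Constants $c,C,K$ may change from line to line and never depend on $N$, $\rho$ or the codeword.

## 5 TILT Codebook Design

**Proposition 1.** *Fix an orientation and an allocation $(a_j)$. Suppose that each $\xi_j$ has order greater than $J$ in $\mathbb T^2$, possibly infinite. Suppose also that each target has $a_j$ linearly independent vectors $v_{j,l}\in\mathbb Z^2$ with $Mv_{j,l}\cdot\xi_j\in\mathbb Z$, and that no $\eta\in\xi_g(Z)$ satisfies any of the following modulo 1:*

$$\eta^{(i)}\in\{0,\pm\xi_j^{(i)}\}\ \ (i=1,2),\qquad v_{j,l}\cdot\eta\in\{0,\ v_{j,l}\cdot\xi_j\}. \tag{4}$$

*Then the orientation realizes $(a_j)$.*

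*Proof.* Start from the all-ones codeword, whose pattern is bounded on the zone by (4). We overwrite one patch for each target, and drop the index $j$ while building it. For a finite set $B$, write $\widehat B(\eta)=\sum_{u\in B}e(u\cdot\eta)$.

*Seed.* Choose $k=2-a$ coordinate vectors that complete the $v_l$ to a basis of $\mathbb R^2$. Let $E$ be the box $\{0,\dots,\ell-1\}^k$ in these coordinates, and let $n=\ell^k$. We claim that some $B\subset E$ satisfies

$$|\widehat B(\xi)|\ge cn,\qquad |\widehat B|\le C\sqrt n\ \text{ on the zone}. \tag{5}$$

For bounded $n$, including $k=0$, take $B=\{0\}$. Otherwise consider the weights $(1+\cos2\pi u\cdot\xi)/2$ on $E$. Their transform is

$$\tfrac12\widehat E(\eta)+\tfrac14\widehat E(\eta-\xi)+\tfrac14\widehat E(\eta+\xi).$$

It is bounded on the zone by (4). At $\xi$ its real part is at least $(1/4-o(1))n$, because $\widehat E(\eta)/n$ tends to 0 or 1 for each fixed $\eta$.

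We now use the rounding theorem of [13, 14]. For a matrix with $n$ columns, $O(n)$ rows and entries in $[-1,1]$, any vector in $[0,1]^n$ can be rounded to $\{0,1\}^n$ while changing each entry of its image by $O(\sqrt n)$. Apply this to the real and imaginary parts of the transform on a grid of spacing $1/(40\ell)$ in $\mathbb T^k$. By Bernstein's inequality, the error on the whole torus is at most twice the error on the grid. This proves (5).

*Repetition.* Let $m=\lfloor c_1N\rfloor$ for a small constant $c_1$. For $u\in B$ and $0\le k_l<m$, give the element $u+\sum_l k_lv_l$ the value $\epsilon\,e(-\sum_l k_lv_l\cdot\xi)\in\Omega$, where $\epsilon=\pm1$. These elements are distinct. The pattern changes by

$$G(\eta)=\widehat B(\eta)\Big[\epsilon\prod_l D_m(v_l\cdot(\eta-\xi))-\prod_l D_m(v_l\cdot\eta)\Big].$$

By (4) and (5), $|G|\le C\sqrt n$ on the zone. For one choice of $\epsilon$, we have $|G(\xi)|\ge c\,m^an$. Take the largest $\ell\in[1,m]$ with $\ell^k\le\max\{1,c_1\rho\}$. Then $|G(\xi)|\ge c\min\{N^2,N^a\rho\}$.

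*Placement.* For small $c_1$ and large $N$, the $J$ patches fit in disjoint parts of the panel, with room for bounded translations. On the zone, $|F|\le C+CJ\sqrt{\max\{1,c_1\rho\}}$, with $C$ independent of $c_1$. This is at most $\sqrt\rho$ for small $c_1$ and large $\rho_0$.

To prevent cancellation, fix for each $j$ a set of $J+1$ translations $u$ with distinct values $e(u\cdot\xi_j)$. Let $\kappa>0$ be the least separation between these values. Translate the patches independently and uniformly from these sets. Given the other patches, at most one translation of patch $j$ gives $|F(\xi_j)|<\kappa|G_j(\xi_j)|/2$. Hence, with probability at least $1/(J+1)$, this happens for no $j$. ∎

## 6 Limits of Every Codebook

In this section $M\ge4$. A 1-bit codeword is also a 2-bit codeword, so the upper bounds cover $b=1$. Let $\zeta=e(1/M)$, let $\mathcal O=\mathbb Z[\zeta]$, and let $d=M/2$ be its degree.

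An *array* is a map $\mathbb Z^2\to\Omega\cup\{0\}$, and codewords are extended by zero. We identify Laurent polynomials with functions on $\mathbb T^2$ through $z^v=e(v\cdot\eta)$. For smooth $\psi$, let $\psi x$ be the convolution of its Fourier coefficients with $x$, and let $\|\psi\|_1,\|\psi\|_2$ be the norms of those coefficients. We write $\#y$ for the number of nonzero entries of $y$.

For a nonempty open set $Q\subset\mathbb T^2$, the *leakage* of a codeword is $L_Q=\int_Q|F|^2$. If $Q\subset\xi_g(Z)$, then $L_Q\le CI_{\rm avg}$.

### 6.1 An Integer Filter for the Zone

**Lemma 1.** *Let $Q$ be a disc of sufficiently small radius $\sigma$. Put $m=\lceil12/\sigma\rceil$, $S=4m^8$, $\mu=S^{-d}$ and $H=\exp(C_1m^2\log m)$, where $C_1$ is a large constant depending on $M$. There are a nonzero polynomial $P$ over $\mathcal O$, with exponents in $[0,2m^4)^2$, and a function $\psi\in C_c^\infty(Q)$ such that:*

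*(a) $\|P-\psi\|_1\le\mu/2$, and $\|P\|_1,\|\psi\|_\infty\le2\sqrt S H$;*

*(b) $\|P^\tau\|_1\le\sqrt S$ for each embedding $\tau$ other than the identity and complex conjugation;*

*(c) for every array $x$, $(Px)_k\ne0$ implies $|(\psi x)_k|\ge\mu/2$.*

*Proof.* Let $\eta_*$ be the center of $Q$, and put

$$h(\eta)=4m^{-2}D_m(\eta^{(1)}-\eta_*^{(1)})\,D_m(\eta^{(2)}-\eta_*^{(2)}).$$

Then $|h|\ge1$ on a square of side $1/m$, and $|h|\le1/2$ outside the concentric disc of radius $\sigma/2$. Choose $\chi\in C_c^\infty(Q)$ equal to 1 on that disc, with $0\le\chi\le1$ and $\|\chi\|_{C^2}\le Cm^2$.

Put $n=m^3$. Let $W$ be the space of polynomials $w(\eta)=h(\eta)^ny(m\eta)$, where $y$ has exponents in $[0,n)^2$. It has dimension $m^6$ and lies in the $S$-dimensional space of polynomials with exponents in $[0,2m^4)^2$.

Integrating over the square gives $\|w\|_2\ge\|y\|_2/m$, so $\|y\|_1\le m^4\|w\|_2$. Also $\|(1-\chi)h^n\|_1\le C\|(1-\chi)h^n\|_{C^2}\le Cm^82^{-n}$. Therefore

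$$\|(1-\chi)w\|_1\le Cm^{12}2^{-n}\|w\|_2. \tag{6}$$

Using one embedding from each conjugate pair, view $\mathcal O^S$ as a lattice in $(\mathbb C^S)^{d/2}$. Its covolume is $e^{O(S)}$. Consider the following symmetric convex body. Its identity component consists of the sums $w+w'$ with

$$w\in W,\quad \|w\|_2\le H,\qquad w'\perp W,\quad \|w'\|_2\le\mu/(4\sqrt S),$$

and its other components are unit balls. Its log-volume is at least $2m^6\log H-Cm^8\log m$. For large $C_1$, Minkowski's theorem gives a nonzero lattice point $P=w+w'$ in the body.

Take $\psi=\chi w$. Then (b) is immediate, and (a) follows from (6) when $m$ is large. A nonzero entry of $Px$ is an algebraic integer, so its norm is at least 1. By (b), its modulus is at least $S^{-(d-2)/4}\ge\mu$. Together with (a), this gives (c). ∎

The next lemma is the dilation argument of [12], over $\mathcal O$. Write $R^{[p]}(\eta)=R(p\eta)$.

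**Lemma 2.** *Let $R$ be a Laurent polynomial over $\mathcal O$, and let $p\equiv1\pmod M$ be a prime exceeding every $\|R^\tau\|_1$. For every array $x$, the support of $R^{[p]}x$ lies in the support of $R^px$.*

*Proof.* Since $\zeta^p=\zeta$, we have $R^p\equiv R^{[p]}\pmod{p\mathcal O}$. Where $R^px$ vanishes, the entry of $R^{[p]}x$ therefore lies in $p\mathcal O$. All its conjugates have modulus below $p$, so it is zero. ∎

### 6.2 Frequencies That Escape the Zone

Fix $Q$. Let $X$ be the set of arrays with $\psi x=0$ for all $\psi\in C_c^\infty(Q)$. Let $\mathcal I$ be the ideal of complex Laurent polynomials that annihilate all of $X$, and let $V\subset\mathbb T^2$ be their common zero set. We use two known results.

• **Kari–Szabados** [12, Theorem 11 and Corollary 12]. For a nonzero integer Laurent polynomial $f$, there are nonzero, pairwise nonparallel $v_i\in\mathbb Z^2$ such that every $\{0,\pm1\}$-valued array annihilated by $f$ is annihilated by $\prod_i(1-z^{v_i})$. The vectors constructed there depend only on $f$ and the bound on the entries.

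• **Helson; Borichev–Sodin–Weiss** [11, Theorem 4]. A two-sided sequence with values in a given finite set, whose spectrum omits a given open arc, is periodic. Its period is bounded in terms of the set and the arc.

**Lemma 3.**

*(a) For each $R\in\mathcal I$, there is $K$ such that $\#(Rx)\le KL_Q$ for all codewords of all sizes.*

*(b) $\mathcal I$ contains a product $\Delta=\prod_i(1-z^{v_i})$ with nonzero, pairwise nonparallel $v_i$.*

*(c) $V\cap Q=\emptyset$.*

*(d) If $\xi\in V$, then $p\xi\in V$ for all large primes $p\equiv1\pmod M$.*

*Proof.* (a) The set of arrays with $(Rx)_0\ne0$ is compact in the product topology and disjoint from $X$. Each of its members has $|(\psi x)_0|>1$ for some $\psi\in C_c^\infty(Q)$, after multiplying $\psi$ by a suitable monomial and constant. This condition is open, so finitely many functions $\psi_i$ suffice. By translation invariance, $(Rx)_k\ne0$ implies $\sum_i|(\psi_ix)_k|^2>1$. Summing over $k$ and using Parseval's identity gives $\#(Rx)\le\sum_i\int|\psi_iF|^2\le KL_Q$.

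(b) Apply Lemma 1 to a small disc in $Q$. Then $P\in\mathcal I$, so the nonzero integer polynomial $f=\prod_\tau P^\tau$ lies in $\mathcal I$. Every array has the form $\sum_{i<d}\zeta^ix^{(i)}$ with entries $x^{(i)}_n\in\{0,\pm1\}$. For $x\in X$, linear independence gives $fx^{(i)}=0$. Apply the Kari–Szabados theorem.

(c) Fix $\eta_*\in Q$. Up to sign, $\Delta$ is a product of factors $z^u-\omega$ with $u$ primitive and $|\omega|=1$. We replace, one at a time, each factor that vanishes at $\eta_*$ by a polynomial that does not, keeping the product in $\mathcal I$.

Suppose that $(z^u-\omega)R\in\mathcal I$ and $e(u\cdot\eta_*)=\omega$. After a unimodular change of coordinates, $u=(1,0)$. For $x\in X$, the array $y=Rx$ satisfies $y_{k,n}=\omega^{-k}y_{0,n}$. Its values lie in a finite set independent of $x$.

Choose a rectangle $U_1\times U_2\subset Q$ about $\eta_*$. We have $\psi y=0$ for every $\psi=\psi_1(\eta^{(1)})\psi_2(\eta^{(2)})$ supported in it. Taking $\psi_1(\eta_*^{(1)})=1$ shows that the spectrum of $(y_{0,n})_n$ omits $U_2$. These sequences therefore have a common period $T$ and no component at frequency $\eta_*^{(2)}$. Hence $y$ is annihilated by $\prod(z_2-\lambda)$, where $\lambda$ runs over the $T$-th roots of unity other than $e(\eta_*^{(2)})$. This is the required replacement.

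(d) Write $R\in\mathcal I$ as $\sum_i\lambda_iR_i$, with $R_i$ over $\mathcal O$ and with $\lambda_i$ linearly independent over $\mathbb Q(\zeta)$. Each $R_i$ then lies in $\mathcal I$. By the Hilbert basis theorem, $\mathcal I$ has finitely many generators over $\mathcal O$. For each generator $R$ and all large $p$, Lemma 2 gives $R^{[p]}\in\mathcal I$. Thus $R(p\xi)=0$. ∎

### 6.3 Amplitude versus Leakage

**Proposition 2.** *Let $\xi$ have rank $r$. There are a neighborhood $U$ of $\xi$ and a constant $K$ such that, for every $N$ and every codeword,*

$$|F(\xi')|\le KN^rL_Q\qquad(\xi'\in U). \tag{7}$$

*If $\xi\notin V$, then (7) holds with $r$ replaced by 0.*

*Proof.* For any Laurent polynomial $R$, we have $|R(\xi')F(\xi')|\le\|R\|_1\,\#(Rx)$. If $\xi\notin V$, choose $R\in\mathcal I$ with $R(\xi)\ne0$ and use Lemma 3(a). This covers rank 0, where $\Delta(\xi)\ne0$.

At rank 1, at most one factor of $\Delta$ vanishes. If one does, write $\Delta=(1-z^v)R$ with $R(\xi)\ne0$. Every line $n+\mathbb Zv$ that meets the finite support of $Rx$ also meets the support of $\Delta x$. Each such line contains at most $CN$ points of the support of $Rx$. Hence $\#(Rx)\le CN\,\#(\Delta x)\le KNL_Q$.

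At rank 2, use $|F|\le N^2$ and $1\le\#(\Delta x)\le KL_Q$. ∎

## 7 Orientation Selection with TILT

### 7.1 Number of Axes

**Theorem 1 (Axis law).** *Fix $b$, $\mathbf r_0$, $J$, and a mount with $A\in\{0,1,2,3\}$ axes and range $\theta>0$. Almost every tuple of target directions has the following properties.*

*(i) For every zone there is a constant $K$ such that each orientation has an allocation $(a_j)$ with*

$$|F(\xi_j)|\le KN^{a_j}I_{\rm avg}$$

*for all $j$, all $N$ and all codewords.*

*(ii) For almost every zone center and all sufficiently small $\delta$, every allocation is realized by some orientation.*

*Proof.* (i) Fix $A+1$ equations $v_{j,l}\cdot\xi_g(\mathbf r_j)=k_{j,l}$ with integer data, where the $v_{j,l}$ are independent for each $j$. Since $\xi_g$ is a local diffeomorphism, their solutions $(g,\mathbf r_1,\dots,\mathbf r_J)$ lie in a manifold of dimension $A+2J-(A+1)<2J$. Its projection to the targets has measure zero. There are countably many such systems. So, for almost every tuple, the ranks of the $\xi_j$ form an allocation at every orientation.

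Each orientation has a neighborhood on which $\xi_g(Z)$ contains a fixed disc $Q$. After shrinking this neighborhood, Proposition 2 applies on it to every target. Finitely many such neighborhoods cover the range of the mount.

(ii) Put $\mathbf s_j=(\mathbf r_0+\mathbf r_j)/2$. For almost every tuple, the $\mathbf s_j$ are pairwise nonparallel and have no zero coordinate, and every $\xi_j$ has infinite order at $g=0$. All the orders then exceed $J$ for $g$ near 0.

For $v\in\mathbb R^2\times\{0\}$, the gradient of $v\cdot\xi_j$ in $(\alpha,\beta,\gamma)$ at $g=0$ is $v\times\mathbf s_j$. These gradients fill the plane $\mathbf s_j^\perp$. We choose $a_j$ gradients for each target so that all are independent after restriction to the available axes.

- If $A\le2$, each plane projects onto the whole of $\mathbb R^A$, so a greedy choice works.
- If $A=3$ and $\sum a_j\le2$, a greedy choice also works.
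- If $\sum a_j=3$, some target has $a_j=1$. Leave it for last, and choose the first gradient outside its plane. The first two gradients do not span that plane, so the third can be chosen.

After perturbing and scaling, the corresponding vectors $v_{j,l}$ are integral. The map $g\mapsto(v_{j,l}\cdot\xi_j)_{j,l}$ is a submersion at 0, so it takes a rational value at some small $g$. Multiplying the $v_{j,l}$ by a common denominator makes all its coordinates integers.

The conditions (4) now describe finitely many curves that do not depend on the zone. Almost every zone center avoids them, and then so does every sufficiently small zone. Apply Proposition 1 to each of the finitely many allocations. ∎

**Corollary 1.** *Let $J=1$ and $a=\min\{A,2\}$. For almost every target and zone center, all sufficiently small $\delta$, and all $N\ge N_0$ and $\rho\ge\rho_0$, the optimal received power is*

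$$\Theta\big(\min\{N^4,\ N^{2a}\rho^2\}\big)$$

*when the interference must be at most $\rho$. For randomized choices of orientation and codeword with expected interference at most $\rho$, the optimal expected power is*

$$\Theta\big(\min\{N^4,\ N^{2+a}\rho\}\big).$$

*The constants depend on the geometry, the mount and $b$.*

*Proof.* The first claim follows from Theorem 1 and $|F|\le N^2$. For the second, take expectations in $|F(\xi_1)|^2\le KN^{2+a}I_{\rm avg}$.

To attain this bound, use (3) with threshold $\rho'=\rho_0N^{2-a}$, which gives power at least $cN^4$. Play that codeword with probability $\min\{1,\rho/(2\rho')\}$, and play the all-ones codeword otherwise. The latter has interference at most $\rho_0/2$ if $\rho_0$ is large. ∎

For one robot, omitting yaw as in [1] therefore loses nothing in order of growth. For two robots, yaw is needed to realize the allocation $(2,1)$.

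### 7.2 Range of Motion

**Theorem 2 (Cube law).** *Let $J=1$, and let $(\mathbf r_1,\mathbf r_Z)$ be random with joint density at most $C_0$. There are $C,\delta_0>0$, depending only on $c_0$ and $C_0$, such that the following hold for $\delta\le\delta_0$ and*

$$\theta=t\,\delta^3/2^b.$$

*(i) Let $0<t\le1$. With probability at least $1-Ct$, there is $K$ such that $|F(\xi_1)|\le KI_{\rm avg}$ for every orientation of the three-axis mount, every $N$ and every codeword.*

*(ii) Let $1\le t\le1/\delta$. With probability at least $1-Ct^{-1/7}$, roll alone realizes $a_1=1$, and roll with pitch realizes $a_1=2$.*

Let $\bar\xi$ and $\bar\eta$ be the frequencies of the target and the zone center at $g=0$. Their joint density on $\mathbb T^2\times\mathbb T^2$ is bounded, so it suffices to bound the Lebesgue measure of the exceptional pairs. In both proofs, $c$ and $C$ depend only on $c_0$ and $C_0$.

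*Proof of (i).* We may assume that $b\ge2$, since $b=1$ follows from $b=2$ after doubling $t$. At every orientation, $\xi_g(Z)$ contains the disc $Q$ of radius $\sigma=c\delta$ about $\bar\eta$. The target frequency stays in the closed disc $\mathcal B$ of radius $\varepsilon/M$ about $\bar\xi$, where $\varepsilon=Ct\delta^3$. By Proposition 2 and compactness, it suffices to show that $V\cap\mathcal B=\emptyset$ outside a set of measure $Ct$. Points of rank 0 never lie in $V$.

*Short relations.* Let $\mathfrak j(s)$ be Jacobsthal's function: any $\mathfrak j(s)$ consecutive integers include one coprime to $s$. Inclusion–exclusion gives $\mathfrak j(s)\le2^{\omega(s)}s/\varphi(s)+1\le Cs^{1/4}$, where $\omega(s)$ counts the prime divisors of $s$. By the Chinese remainder theorem, the same length suffices to avoid any one prescribed class modulo each prime dividing $s$.

Write a nonzero integer vector as $v=su$, with $u$ primitive and $s\ge1$. Call it *short* if $|v|\le4\mathfrak j(s)/\sigma$. If $Mv\cdot\xi\in\mathbb Z$ for some $\xi\in\mathcal B$, then $\|Mv\cdot\bar\xi\|\le|v|\varepsilon$. The set of $\bar\xi$ for which this holds with a short $v$ has measure at most

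$$\sum_{s\ge1}\ \sum_{0<|u|\le4\mathfrak j(s)/(s\sigma)}2s|u|\varepsilon\ \le\ C\varepsilon\sigma^{-3}\sum_{s\ge1}\frac{\mathfrak j(s)^3}{s^2}\ \le\ Ct. \tag{8}$$

Discard this set.

*Rank 1.* Suppose that $\xi\in V\cap\mathcal B$ has rank 1. Let $v=su$ generate the lattice $\{v:Mv\cdot\xi\in\mathbb Z\}$. Then $Mu\cdot\xi=k/s$ with $\gcd(k,s)=1$.

Whenever $\gcd(1+Mi,s)=1$, Dirichlet's theorem gives infinitely many primes $p\equiv1+Mi\pmod{Ms}$. The points $p\xi$ are distinct and lie on the circle $u\cdot(\eta-\xi)\equiv ik/s$. By Lemma 3(d), infinitely many of them lie in $V$. A trigonometric polynomial with infinitely many zeros on a circle vanishes on it, so $V$ contains this circle.

Now consider the lines $u\cdot(\eta-\xi)=i'/s$ with $i'\in\mathbb Z$, which are $1/|v|$ apart. We have shown that $V$ contains all of them, except possibly those with $i'$ in one class modulo each prime dividing $s$. So $V$ contains a line within $\mathfrak j(s)/|v|<\sigma/4$ of $\bar\eta$. This contradicts Lemma 3(c).

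*Rank 2.* Fix $\xi$ such that $M\xi$ has order $q$ and no short $v$ satisfies $Mv\cdot\xi\in\mathbb Z$. The lattice $\Gamma=\mathbb Z^2+\mathbb ZM\xi$ has covolume $1/q$. Let $\iota:\Gamma\to\mathbb Z/q$ be the homomorphism with kernel $\mathbb Z^2$ and $\iota(M\xi)=1$.

For $y\in\Gamma$, call $\xi+y$ a *harmonic* if $\gcd(1+M\iota(y),q)=1$. If $\xi\in V$, Dirichlet's theorem and Lemma 3(d) put every harmonic in $V$. By Lemma 3(c), $Q$ then contains no harmonic. We bound the measure of the centers $\bar\eta$ for which $Q$ contains none.

Choose a basis $b_1,b_2$ of $\Gamma$ with $|b_1|\le2/\sqrt q$. Put $k_i=\iota(b_i)$ and $s=\gcd(k_1,q)$. Since $\iota$ is onto, $\gcd(k_2,s)=1$. Define $v$ by $v\cdot b_1=0$ and $v\cdot b_2=1$. Then $v\in\mathbb Z^2$ and $Mv\cdot\xi\in\mathbb Z$. Moreover,

$$v\cdot\mathbb Z^2=\{n_2:\ s\mid n_2k_2\}=s\mathbb Z,$$

so $v$ is $s$ times a primitive vector. Since $v$ is not short, $\mathfrak j(s)/|v|<\sigma/4$.

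The rows $\xi+n_2b_2+\mathbb Rb_1$ are $1/|v|$ apart. Hence some row within $\sigma/4$ of $\bar\eta$ has $\gcd(1+Mn_2k_2,s)=1$. We can choose it as a function of $v\cdot\bar\eta$ alone.

Let $q'$ be the product of the odd primes dividing $q$ but not $s$. Then $Mk_1$ is invertible modulo $q'$. On the chosen row, $\xi+n_1b_1+n_2b_2$ is therefore a harmonic exactly when $n_1+n_*$ is coprime to $q'$, for a shift $n_*$ depending on the row. The $h=\lfloor\sigma\sqrt q/4\rfloor$ such points that follow the projection of $\bar\eta$ onto the row all lie in $Q$.

Montgomery and Vaughan [15] proved that the ninth powers of the gaps between reduced residues modulo $q'$ sum to at most $C\varphi(q')(q'/\varphi(q'))^9$. Thus, for $h\ge1$, the proportion of blocks of $h$ consecutive integers with no reduced residue is at most $C(q/(\varphi(q)h))^8$. Averaging $\bar\eta$ first in the direction $b_1$ shows that $Q$ contains no harmonic for a set of centers of measure at most

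$$C\min\{1,\ (q/\varphi(q))^8(\sigma^2q)^{-4}\}.$$

There are at most $M^2q^2$ points $\xi$ for each $q$. Each lies in $\mathcal B$ for a set of $\bar\xi$ of measure at most $\pi\varepsilon^2/M^2$. Using the standard estimate $\sum_{q\le Y}(q/\varphi(q))^8\le CY$, the total measure is at most

$$C\varepsilon^2\sum_{q\ge1}q^2\min\{1,\ (q/\varphi(q))^8(\sigma^2q)^{-4}\}\le C\varepsilon^2\sigma^{-6}\le Ct^2.$$

Together with (8), this proves (i). ∎

*Proof of (ii).* Put $\kappa=t^{-1/7}$ and $Y=\lceil C_2\kappa^2/\delta\rceil$, where $C_2\ge1$ is a large constant. Then

$$\kappa Y\ge1,\qquad \frac1{M\kappa Y^3}\le\frac{\theta}{C_2^3},\qquad \frac{\delta Y}{\kappa}\le C\kappa.$$

We use the maximum norm for vectors in this proof.

*Roll.* Dirichlet's approximation theorem gives a nonzero $v\in\mathbb Z^2$ with $|v|\le Y$ and $\|Mv\cdot\bar\xi\|\le Y^{-2}$. At most $9\kappa Y^2$ vectors of this size have $|v^{(2)}|\le\kappa Y$. Each satisfies the inequality on a set of measure at most $2Y^{-2}$. So, outside measure $C\kappa$, we have $|v^{(2)}|>\kappa Y$.

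Changing the second coordinate of $\bar\xi$ by at most $1/(M\kappa Y^3)$ then makes $Mv\cdot\xi$ an integer. Roll fixes the first coordinate and moves the second at speed at least $c_0/2$. This change is therefore within range.

*Roll and pitch.* Dirichlet's simultaneous approximation theorem gives $1\le q\le Y^2$ and $k\in\mathbb Z^2$ with $|qM\bar\xi-k|\le1/Y$. Outside measure $C\kappa$, we have $q>\kappa Y^2$. The point $\xi=k/(Mq)$ is then within $1/(M\kappa Y^3)$ of $\bar\xi$.

At $g=0$, the derivative of the target frequency in roll and pitch has both singular values at least $c_0$, and its second derivatives are bounded. The mount therefore reaches a disc of radius $c\theta$ about $\bar\xi$. This disc contains $\xi$ when $C_2$ is large.

The lattice $\{v:Mv\cdot\xi\in\mathbb Z\}$ has index at most $Y^2$. If it contains a nonzero $v$ with $|v|\le\kappa Y$, then $\|Mv\cdot\bar\xi\|\le2Y^{-2}$. This happens on a set of measure at most $C\kappa^2$. Outside that set, Minkowski's second theorem gives two independent lattice vectors of length at most $Y/\kappa$.

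*Clearing the zone.* In both cases, the orientation and the relations were chosen from $\bar\xi$ alone. The set $\xi_g(Z)$ lies within $C\delta$ of $\bar\eta$. The conditions (4) consist of boundedly many equations $w\cdot\eta\equiv\text{const}$, with $0<|w|\le Y/\kappa$. The zone meets one of them only for a set of centers of measure at most $C\delta Y/\kappa\le C\kappa$. Finally, $\xi\ne0$ outside measure $C\delta^2\le C\kappa$. Proposition 1 now applies. ∎

## 8 Performance Evaluation of TILT

### 8.1 Comparison with Classical Methods

The table gives the order of the optimal power for one target, under the assumptions of Corollary 1 and at a large fixed threshold.

| Phases | Rotation axes | Best codeword | Best randomized policy |
|---|---|---|---|
| Continuous | 0 | $N^4$ | $N^4$ |
| $b$ bits | 0 | $1$ | $N^2$ |
| $b$ bits | 1 | $N^2$ | $N^3$ |
| $b$ bits | 2 or 3 | $N^4$ | $N^4$ |

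The first row uses $x_n=e(-n\cdot\xi_1)$, whose pattern is bounded on any zone that avoids $\eta^{(i)}=\xi_1^{(i)}$ for $i=1,2$. The constant-loss conclusion of [2, 3] therefore fails for a fixed panel beside a quiet zone.

The second row applies to every synthesis method, including gradient descent followed by rounding [1] and noise shaping [7, 8]. At a generic target, any codeword with amplitude of order $N^2$ has average interference of order at least $N^2$. This is the same order as a uniformly random codeword. Theorem 2 adds that one extra bit is worth a factor of two in the scale of the required rotation.

### 8.2 Size of the Constants

Lemma 3(a) uses compactness and gives no value for $K$. For a fixed panel, an explicit bound is available.

**Proposition 3.** *Let $Q$ be a disc of sufficiently small radius $\sigma$. For all $\xi$ outside a set of measure $C\sigma^2$, every codeword of every size satisfies*

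$$|F(\xi)|\le\exp\!\big(C\sigma^{-2}\log(1/\sigma)\big)\,L_Q.$$

*Here $C$ and the permitted range of $\sigma$ depend only on $b$.*

*Proof.* Use the notation of Lemma 1. By its part (c) and Parseval's identity, $\#(Px)\le4\mu^{-2}\|\psi\|_\infty^2L_Q\le H^3L_Q$.

Choose a prime $p\equiv1\pmod M$ in $(H^2,2H^2]$. The polynomial $P^{p-1}$ has at most $p^2S$ terms, so Lemma 2 gives $\#(P^{[p]}x)\le H^8L_Q$. Consequently,

$$|P(p\xi)F(\xi)|\le H^{10}L_Q.$$

The nonzero integer polynomial $\prod_\tau P^\tau$ has Mahler measure at least 1. The polynomial $P$ and its complex conjugate have equal Mahler measure. By Lemma 1(b), it follows that $\int\log|P|\ge-C\log m$.

Also $|P|\le1$ off $Q$ and $|P|\le H^2$ on $Q$, so $\int\log^+|P|\le C\log m$. Markov's inequality now shows that $|P|<1/H$ on a set of measure at most $C/m^2$. The map $\xi\mapsto p\xi$ preserves measure. Outside the preimage of that set, $|F(\xi)|\le H^{11}L_Q$. ∎

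This constant is very large for narrow zones. The theorems describe growth with $N$, and they make no numerical prediction for the $5\times5$ and $9\times9$ panels of [1].

## 9 Conclusions and Future Work

In the ideal far-field model, the optimal power of a quantized RIS beside a small quiet zone is governed by the integer relations of the target frequency. For generic directions, each rotation axis creates one relation and supplies one factor of $N$ in amplitude. For one target and random directions with bounded density, the rotation needed is of order $\delta^3/2^b$.

Our analysis assumes known directions, exact phases, exact servo angles and a single path. It also protects an entire zone, and does not address finitely many exactly located neighbors. Finite servo resolution, multipath and the constants at practical panel sizes remain open. So does learning the orientation from received-power feedback, as in the bandit setting of [1].
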